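# Non-uniform and relative error bounds in the Edgeworth expansion for a sample sum from a finite population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The remainder of the Edgeworth expansion for the sum of a simple random sample from a population of independent random variables is studied as a function of its argument. Under power moments, an inequality of Bikelis–Osipov type is proved for any number of terms and any sampling fraction. For heavy tails the remainder is identified with the probability of one large summand, so that the inequality is attained. Under exponential moments, expansions of any length with relative error are obtained in the whole Cramér zone. All results hold for general combinatorial sums.

## 1. Introduction

Consider independent random variables (r.v.s) $Y_1,\dots,Y_N$, $N\ge2$, some or all of which may be constants. Let $S_{nN}$ be the sum of $n$ of them, drawn without replacement. Put $p=n/N$, $q=1-p$, $\gamma=N^{-1}\sum EY_m$,
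$$Z_m^0=-pE(Y_m-\gamma),\qquad Z_m^1=Y_m-\gamma+Z_m^0,$$
$$\beta_s=\frac{\sum_m\left(pE|Z_m^1|^s+q|Z_m^0|^s\right)}{(\sigma\sqrt n)^s},\qquad \mu_s=\frac{p\sum_mE|Y_m-\gamma|^s}{(\sigma\sqrt n)^s},$$
where $\sigma>0$ is fixed by $\beta_2=1$. Our object is $F(x)=P\{S_{nN}<n\gamma+x\sigma\sqrt n\}$.

This distribution governs two-sample permutation tests and estimators in two-stage surveys. Berry–Esseen bounds for it were given by von Bahr (1972), Höglund (1978) and Zhao et al (2004). Short Edgeworth expansions are due to Robinson (1978), Bloznelis (2000) and Hu et al (2007a), among others, and expansions of arbitrary length to Mirakhmedov (1983). We start from Theorems 3.2 and 3.3 of Mohamed and Mirakhmedov (2013), cited below as MM. For their expansion $\mathbb W_j$ with $j\le3$ terms and $j+1<s\le j+2$, these bound $\sup_x|F(x)-\mathbb W_j(x)|$ by a multiple of
$$\min\{\beta_s+(nq)^{-(s-2)/2},\ \mu_s\}+T^{-1} \tag{1.1}$$
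plus an integral of the characteristic function (ch.f.) over high frequencies up to $T$.

The sample sum is a special combinatorial sum $\sum_iX_{i\pi(i)}$. Chen and Fang (2015) extended the Berry–Esseen bound of Bolthausen (1984) for such sums to random entries; their result yields the bound $C\beta_3$ conjectured in Remark 3.6 of MM. Frolov (2014) gave a version with truncated moments. For non-random entries, Roos (2022) found a Fourier proof, and Schneller (1989) obtained expansions with two and three terms.

All these estimates are uniform in $x$, and so say little about small tail probabilities. Less is known about the dependence on $x$. The non-uniform bound of Mirakhmedov and Nabiev (1976), as quoted in MM, involves the largest third moment rather than a Lyapunov ratio. For combinatorial sums the only non-uniform bound under third moments that we know of, by Simcharoen and Neammanee (2016), decays like $|x|^{-1}$. Relative errors for non-random populations were studied by Robinson (1977, 1982) and Hu et al (2007b). Theorem 3.4 of MM gives Cramér's series when $p$ stays away from 0 and 1. For combinatorial sums, Frolov (2022) and Liu and Zhang (2023) compare the tail with the normal one, and Liu et al (2026) add the third-cumulant correction for bounded entries.

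We prove three results.

1. Theorem 3.1 replaces the minimum in (1.1) by $\beta_s(1+|x|)^{-s}$, for every real $s>2$ and all $1\le n\le N$, and gives the smoothness terms the weight $e^{-|x|}$. It is the analogue of the inequalities of Nagaev (1965), Bikelis (1966) and Osipov (see Petrov (1975), Ch. VI) for independent summands.
2. Theorem 3.2 determines the remainder in the tails and shows that this bound is attained.
3. Theorem 3.3 gives expansions of any length with relative error throughout the Cramér zone.

Sec 2 constructs the expansion, Sec 3 states the results and Sec 4 proves them.

Several ideas are borrowed. Deriving a differential equation for the ch.f. is the method of Tikhomirov (1980), and its cumulant form parallels Barbour (1986). The exchange of two rows behind our recursion is used by Bolthausen (1984), Schneller (1989) and Roos (2022). The decay of the transforms rests on a permanent inequality of Roos (2019), which Roos (2022) applied to submatrices. Truncation followed by exponential tilting goes back to Nagaev (1965).

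Throughout, $k\ge2$ is an integer, and $c,C$ are positive constants depending only on $k$ unless stated otherwise. We write $z=h+\mathrm it$ with $h,t$ real, $\|\cdot\|_r$ for the $L^r$ norm and $I\{\cdot\}$ for an indicator.

## 2. A recursion for the terms of the asymptotic expansion

Let $(X_{ij})$ be an $N\times N$ array of independent r.v.s, let $\pi$ be an independent uniform permutation, and let $X$ be the entry in a uniformly chosen cell. Put
$$W=\sum_iX_{i\pi(i)},\qquad F(x)=P\{W<x\},\qquad c_{ij}=EX_{ij},\qquad L_s=NE|X|^s,$$
and let $\kappa_r$ be the cumulants of $W$. Call the array *standard* if $N\ge2$, all row and column sums of $(c_{ij})$ vanish, and $L_2=1$. Then (Chen and Fang (2015), formula (1.2))
$$\kappa_1=0,\qquad \kappa_2=1+\frac{\sum c_{ij}^2}{N(N-1)}\in\Big[1,1+\frac2N\Big]. \tag{2.1}$$

Following Chen and Fang, take the first $n$ rows to be independent copies of $(Z_j^1/\sigma\sqrt n)_{j\le N}$, and the other rows equal to $(Z_j^0/\sigma\sqrt n)_{j\le N}$. This array is standard, $L_s=\beta_s$, and $F$ is the function of Sec 1. The case $n=N$ is included.

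The following recursion holds for any array with $N\ge1$. Suppose for the moment that $f_{ij}(z)=Ee^{zX_{ij}}$ exists near zero. Then $M(z)=Ee^{zW}=\operatorname{per}(f_{ij}(z))/N!$.

Let $(I_u)$ and $(J_u)$ be independent uniform orderings of the rows and columns, and abbreviate the cell $(I_u,J_v)$ to $[u,v]$. Let $E_l$ denote expectation given $\mathcal F_l=\sigma(I_u,J_u:u\le l)$, and put
$$M_l=E_l\prod_{u>l}f_{[u,u]}.$$
Thus $M_0=M$, $M_N=M_{N+1}=1$, and $M_l$ is the normalized permanent left after deleting $l$ random rows and columns. By symmetry,
$$M'=NE\big(f'_{[1,1]}M_1\big). \tag{2.2}$$

Let $1\le l<N$ and $\theta_l=1/(N-l+1)$. Clearly $M_l=E_l(f_{[l+1,l+1]}M_{l+1})$. The quantity $M_{l-1}$ is an average over matchings of the remaining rows and columns. Split it according to whether $I_l$ is matched with $J_l$. If it is not, the partners of $I_l$ and $J_l$ are independent and uniform. Hence
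$$M_{l-1}=\theta_lf_{[l,l]}M_l+(1-\theta_l)E_l\big(f_{[l,l+1]}f_{[l+1,l]}M_{l+1}\big).$$
It follows that $M_l-M_{l-1}=E_l(D_lM_{l+1})$, where
$$D_l=f_{[l+1,l+1]}-\theta_lf_{[l,l]}f_{[l+1,l+1]}-(1-\theta_l)f_{[l,l+1]}f_{[l+1,l]}.$$
This also holds for $l=N$ with $D_N=1-f_{[N,N]}$. Telescoping gives, for every function $g$ of the orderings,
$$E(gM_r)=M\,Eg+\sum_{l=1}^{\min(r,N)}E\big((D_lE_lg)M_{l+1}\big). \tag{2.3}$$

A *path* of length $|\lambda|=m$ is a sequence $\lambda=(l_1,\dots,l_m)$ with $1\le l_a\le\min(l_{a-1}+1,N)$, where $l_0=0$. Since $a-l_a$ is non-decreasing with values in $\{0,\dots,m-1\}$, there are at most $4^m$ paths of length $m$. Define
$$g_\emptyset=Nf'_{[1,1]},\qquad g_{(\lambda,l)}=D_lE_lg_\lambda .$$
Iterating (2.3) in (2.2), we obtain for every $m$
$$M'=M\sum_{|\lambda|<m}Eg_\lambda+\sum_{|\lambda|=m}E\big(g_\lambda M_{l_m+1}\big). \tag{2.4}$$
Because $D_l(0)=0$, we have $g_\lambda=O(z^{|\lambda|})$ as $z\to0$. Therefore
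$$\kappa_r=\sum_{|\lambda|<r}Eg_\lambda^{(r-1)}(0). \tag{2.5}$$
Both sides are polynomials in the moments $f_{ij}^{(d)}(0)=EX_{ij}^d$, $d\le r$. By truncation, (2.5) holds whenever $L_r<\infty$.

For a standard array put $U_j(z)=\kappa_{j+2}z^{j+2}/(j+2)!$ for $j\ne2$, and $U_2(z)=\kappa_4z^4/24+(\kappa_2-1)z^2/2$. Define polynomials $P_j$ by the formal identity
$$\exp\Big\{\sum_{j\ge1}\omega^jU_j(z)\Big\}=\sum_{j\ge0}\omega^jP_j(z).$$
The expansion with $k-1$ terms, which uses $k$ moments, and its transform are
$$G_k(x)=\sum_{j=0}^{k-2}P_j\Big(-\frac d{dx}\Big)\Phi(x),\qquad \hat G_k(z)=\int e^{zx}dG_k(x)=e^{z^2/2}\sum_{j=0}^{k-2}P_j(z). \tag{2.6}$$
Here $\Phi$ is the standard normal distribution function. In particular $G_2=\Phi$ and $G_3(x)=\Phi(x)+\kappa_3(1-x^2)\Phi'(x)/6$.

## 3. Main results

In this section the array is standard and $L_k<\infty$. For $y\ge1$ put
$$\ell_k(y)=NE\min\big(|X/y|^k,|X/y|^{k+1}\big),$$
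so that $\ell_k(y)\le L_sy^{-s}$ for all $s\in[k,k+1]$. For a complex matrix $A=(a_{ij})$ put
$$\Theta(A)=\tfrac14E\big|a_{[1,1]}a_{[2,2]}+a_{[1,2]}a_{[2,1]}\big|^2.$$
Smoothness is measured by
$$\Gamma(t)=N\big(1-\Theta((f_{ij}(\mathrm it)))\big),\qquad T_0=\inf\{t\ge1:\Gamma(t)<t^2/4\},$$
$$\chi(T)=\int_{T_0\le t\le T}e^{-\Gamma(t)/8}\,\frac{dt}t .$$
Note that $\chi(T)=0$ for $T\le T_0$.

**Theorem 3.1.** For all real $x$ and all $T>0$,
$$|F(x)-G_k(x)|\le C\Big\{\ell_k(1+|x|)+e^{-|x|}\big(T^{-1}+\chi(T)\big)\Big\}. \tag{3.1}$$
If the factor $e^{-|x|}$ is omitted, then $e^{-\Gamma(t)/8}$ may be replaced by $|Ee^{\mathrm itW}|$ in $\chi(T)$.

For $k=2$ no smoothness is needed.

**Corollary 3.1.** With an absolute constant $C$, for all $x$ and $2\le s\le3$,
$$|F(x)-\Phi(x)|\le C\ell_2(1+|x|)\le\frac{CL_s}{(1+|x|)^s}.$$

**Corollary 3.2.** Let $1\le n\le N$ and $k\le s\le k+1$. For the sample sum,
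$$|F(x)-G_k(x)|\le C\Big\{\frac{\beta_s}{(1+|x|)^s}+e^{-|x|}\big(T^{-1}+\chi(T)\big)\Big\}. \tag{3.2}$$
Here $T_0\ge1/(8\min(\beta_3,\mu_3))$ and, with $\phi_m(u)=Ee^{\mathrm iuY_m}$,
$$\Gamma(u\sigma\sqrt n)\ge n\Big(1-\frac1N\sum_m|\phi_m(u)|^2\Big)+nq\Big(1-\Big|\frac1N\sum_m\phi_m(u)\Big|^2\Big). \tag{3.3}$$
For $k\le4$, $G_k$ may be replaced by the expansion $\mathbb W_{k-1}$ of MM, both here and in Theorem 3.1.

**Remark 3.1.** Suppose that $\Gamma(t)\ge16\log(1/L_s)$ for $T_0\le t\le1/L_s$. Then $\chi(1/L_s)\le L_s$, and (3.1) gives $|F(x)-G_k(x)|\le CL_s(1+|x|)^{-s}$.

**Remark 3.2.** The remainder bounds in Theorems 3.2 and 3.3 of MM follow from Corollary 3.1 and the last sentence of Theorem 3.1. Indeed $\beta_s\le2^s\mu_s$. Moreover, for two or three terms their integrals start no later than $0.0126/\beta_3$ and $0.115/\mu_3$ respectively, and hence before $T_0$.

The gain can be a power of $N$ even at $x=0$. Let $N$ be even, $n=N-1$ and $Y_m=(-1)^m+N^{-1/4}\eta_m$, with i.i.d. centred exponential $\eta_m$. Then $nq<1$ and $\mu_s\asymp N^{1-s/4}$, so for two terms (1.1) does not tend to zero. On the other hand $\beta_4\asymp N^{-1}$, and $\Gamma(t)\ge c\min(t^2,N)$ by (3.3). Thus (3.2) gives $|F(x)-\mathbb W_2(x)|\le CN^{-1}(1+|x|)^{-4}$.

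Put $\tau(x)=NP\{X\ge x\}$.

**Theorem 3.2.** For $1\le b\le x$ and $T>0$,
$$\tau(x+b)-R\le G_k(x)-F(x)\le\tau(x-b)+R,$$
where
$$R=C\Big\{\ell_k(1+x)\big(b^{-2}+\ell_k(1)\big)+e^{-x}\big(T^{-1}+\chi(T)\big)\Big\}.$$

**Remark 3.3.** Let $Y_m=a_m+\eta_m$, where $|a_m|\le1$ and the $\eta_m$ are i.i.d. with a fixed density. Assume $P\{\eta_1>u\}\sim u^{-\alpha}$ and $P\{\eta_1<-u\}=O(u^{-\alpha})$, with $k<\alpha<k+1$. Then $\ell_k(y)\asymp n^{1-\alpha/2}y^{-\alpha}$, and $\chi(n^k)=O(n^{-k})$ by (3.3) and Lemma 4.2 below. Taking $b=\sqrt x$ and $T=n^k$ gives
$$G_k(x)-F(x)\sim nP\{\eta_1>x\sigma\sqrt n\}\asymp\ell_k(1+x)$$
as $n,x\to\infty$ in any manner, uniformly in $N\ge n$. So the order of (3.1), in both $n$ and $x$, is attained for every $k$ and every sampling fraction. This is a form of the one-large-summand principle of A. V. Nagaev (1969).

Now assume that, for some $\rho>0$,
$$\max_{i,j}Ee^{|X_{ij}|/\rho}\le3,\qquad NEX^2e^{|X|/\rho}\le3. \tag{3.4}$$
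This holds, for example, if all $|X_{ij}|\le\rho$. Let $K=\log M$, let $h=h(x)$ be the real solution of $K'(h)=x$, and let $v=K''(h)^{1/2}$. Denote by $G_{k,h}$ the function (2.6) built from the cumulants $K^{(r)}(h)/v^r$, $r\ge2$, and put
$$B_k(x)=\int_0^\infty e^{-hvu}\,dG_{k,h}(u).$$

**Theorem 3.3.** Assume (3.4). If $x\ge0$ and $(1+x)\rho\le c$, then $h(x)$ exists, and for all $T>0$
$$\left|\frac{1-F(x)}{e^{K(h)-hx}B_k(x)}-1\right|\le C\Big\{\rho^{k-1}+(1+x)\big(T^{-1}+e^{40x^2}\chi(T)\big)\Big\}.$$

**Corollary 3.3.** Assume (3.4). With absolute constants, for $x\ge0$ and $(1+x)\rho\le c$,
$$\frac{1-F(x)}{1-\Phi(x)}=\exp\Big\{x^3\sum_{j\ge0}\psi_jx^j\Big\}\big(1+O((1+x)\rho)\big).$$
The $\psi_j$ do not depend on $x$, $\psi_0=\kappa_3/(6\kappa_2^3)$, and $|\psi_j|\le(C\rho)^{j+1}$.

Lower tails are treated by changing the signs of the entries.

**Remark 3.4.** For a non-random population one may take $\rho=\max_m|Y_m-\gamma|/\sigma\sqrt n$. If $\max_mEe^{H|Y_m|}\le A$ and $\sigma\ge\sigma_0$, then (3.4) holds with $\rho=C(H,A,\sigma_0)/\sqrt n$.

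Suppose in addition that, for each $d>0$, $\sup_{|u|\ge d}N^{-1}\sum|\phi_m(u)|^2$ stays bounded away from 1. Then (3.3) and Theorem 3.3 with $T=n^k$ give relative error $O(n^{-(k-1)/2})$ for all $x$ up to a fixed small multiple of $\sqrt n$.

Unlike Theorem 3.4 of MM, these statements put no condition on $p$. That theorem assumes only an averaged exponential moment, so we do not claim to contain it.

## 4. Lemmas and Proofs

A bar marks objects belonging to the truncated array $\bar X_{ij}=X_{ij}I\{|X_{ij}|\le1\}$, which we do not recentre. Put $\ell=\ell_k(1)$ and $\varepsilon=\ell^{1/(k-1)}$. Arrays are standard except in Lemma 4.3. By the definition of $T_0$,
$$\Gamma(t)\ge(t^2-1)/4\qquad(|t|\le T_0). \tag{4.1}$$

Two known inequalities are used. The first is Theorem 1.3 of Roos (2019), applied with parts equal to 2 and at most one part equal to 1. If $A$ is a complex $N\times N$ matrix with $N\ge2$ and $|a_{ij}|\le3$, then
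$$|\operatorname{per}A|/N!\le3\,\Theta(A)^{\lfloor N/2\rfloor/2}. \tag{4.2}$$

The second is Esseen's inequality (Petrov (1975), Ch. V, Theorem 1). Let $F_1$ be bounded and non-decreasing, and let $F_2$ have bounded variation and Lipschitz constant $a$. Suppose that $F_1-F_2$ vanishes at $\pm\infty$ and has Fourier–Stieltjes transform $\delta$. Then, with an absolute constant $C_0$,
$$\sup|F_1-F_2|\le C_0\Big(\int_{-T}^T|\delta(t)/t|\,dt+a/T\Big). \tag{4.3}$$

**Lemma 4.1.** For $y\ge1$ and $2\le r\le k$,
$$\ell\le y^{k+1}\ell_k(y),\qquad NP\{|X|\ge y/4\}\le4^{k+1}\ell_k(y),\qquad L_r\le1+\ell.$$
If $\ell\le1$, then also $L_r\le2\varepsilon^{r-2}$, $\ell_2(1)\le\varepsilon$ and $N^{-1/2}\le3\varepsilon$.

**Proof.** The displayed inequalities are immediate. The measure $\nu(du)=Nu^2P\{|X|\in du\}$ is a probability, and $\ell=\int u^{k-2}\min(1,u)\,d\nu$. Hölder's inequality gives $\int\min(1,u)^jd\nu\le\varepsilon^j$ for $0\le j\le k-1$. Hence $\ell_2(1)\le\varepsilon$ and $L_r\le\varepsilon^{r-2}+\ell$. Finally $\nu[0,1/(2\sqrt N)]\le1/4$, so $\ell\ge\frac34(2\sqrt N)^{1-k}$. □

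Given $\mathcal F_2$, let $V,V'$ be independent, each distributed as the equal mixture of the laws of $X_{[1,1]}+X_{[2,2]}$ and $X_{[1,2]}+X_{[2,1]}$. Each of them can be realized as a sum of two r.v.s distributed as $X$. We have
$$\Theta((f_{ij}(z)))=Ee^{h(V+V')}\cos t(V-V'),\qquad \Gamma(t)=NE\big(1-\cos t(V-V')\big). \tag{4.4}$$

**Lemma 4.2.** We have $T_0\ge c/\ell_2(1)$. Also $T_0\ge1/(8L_3^\circ)$, where $L_3^\circ$ is the value of $L_3$ for any array $(X_{ij}+a_i+a'_j)$ with constants $a_i,a'_j$.

**Proof.** Put $w=V-V'$. Since the row and column sums of $(c_{ij})$ vanish,
$$E\big(c_{[1,1]}+c_{[2,2]}-c_{[1,2]}-c_{[2,1]}\big)^2=\frac{4\sum c_{ij}^2}{(N-1)^2}.$$
Therefore
$$Ew^2=\frac4{N^2}\sum\operatorname{Var}X_{ij}+\frac2{(N-1)^2}\sum c_{ij}^2\ge\frac2N.$$
We use $1-\cos u\ge u^2/2-\min(u^2/2,|u|^3/6)$. As $w$ is a signed sum of four r.v.s distributed as $X$, we have $NE\min(w^2,|w|^3)\le256\,\ell_2(1)$. So $\Gamma(t)\ge t^2-128\,\ell_2(1)t^3$ for $t\ge1$, which proves the first claim.

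Row and column shifts do not change $w$. On a product probability space the map $g\mapsto g(x)-g(x')$ has norm at most $\sqrt2$ in $L^2$ and at most 2 in $L^\infty$. By the Riesz–Thorin theorem its norm in $L^3$ is at most $4^{1/3}$. Applying this given $\mathcal F_2$ to the shifted array yields $NE|w|^3\le32L_3^\circ$. Thus $\Gamma(t)\ge t^2(1-16L_3^\circ t/3)\ge t^2/3$ for $0\le t\le1/(8L_3^\circ)$. □

**Lemma 4.3.** For any array and any integer $r\ge1$ with $L_r<\infty$,
$$|\kappa_r|\le C_rL_r,\qquad|\kappa_r-\bar\kappa_r|\le C_rNE|X|^rI\{|X|>1\}, \tag{4.5}$$
where $C_r$ depends only on $r$. For $|h|\le1$ and $N\ge k$,
$$\Big|\bar M'(z)-\bar M(z)\sum_{r=1}^k\frac{\bar\kappa_rz^{r-1}}{(r-1)!}\Big|\le C\bar L_{k+1}|z|^k\max_{0\le l\le k+1}\|\bar M_l(z)\|_\infty. \tag{4.6}$$

**Proof.** Constants in this proof may depend on $r$ and on the bounded length $m$ of the path $\lambda$. By Leibniz's rule, $g_\lambda^{(r-1)}$ is a sum of $(m+1)^{r-1}$ terms
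$$Nu_mE_{l_m}\big(u_{m-1}\cdots E_{l_2}(u_1E_{l_1}u_0)\cdots\big), \tag{4.7}$$
where $u_0=f_{[1,1]}^{(d_0)}$, $u_a=D_{l_a}^{(d_a)}$, $d_0\ge1$ and $\sum d_a=r$. Conditional expectations contract every $L^p$ norm. Hence the $L^1$ norm of (4.7) is at most $N\prod\|u_a\|_{p_a}$ whenever $\sum1/p_a\le1$.

Each $u_a$ is a bounded linear combination of conditional expectations of r.v.s $\xi^{d_a}e^{z\xi}$. Here $\xi$ is a sum of at most two entries, each distributed as $X$. Suppose that $z=0$, or that the entries are bounded by 1 and $|h|\le1$. Then
$$\|u_a\|_{r/d_a}\le C\|X\|_r^{d_a},$$
where $r/0=\infty$. Consequently
$$\|g_\lambda^{(r-1)}(z)\|_1\le CL_r. \tag{4.8}$$
With (2.5), this proves the first part of (4.5).

For the second part take $z=0$. Terms with some $d_a=0$ then vanish. Write $\xi^*=\xi I\{|\xi|>1\}$ and $u_a=\bar u_a+u_a^\circ$. For two entries and $d\ge1$,
$$|(\xi_1+\xi_2)^d-(\bar\xi_1+\bar\xi_2)^d|\le C\big(|\xi_1^*|^d+|\xi_2^*|^d\big).$$
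So $\|\bar u_a\|_\infty\le C$, and $\|u_a^\circ\|_{r'/d_a}\le C\|X^*\|_{r'}^{d_a}$ for $d_a\le r'\le r$.

Expand (4.7) accordingly. The terms containing only the $\bar u_a$ give $\bar\kappa_r$. In any other term let $r'\in[1,r]$ be the sum of the $d_a$ over the factors $u_a^\circ$. Its $L^1$ norm is at most $CNE|X^*|^{r'}\le CNE|X^*|^r$.

Finally apply (2.4) with $m=k$ to the truncated array. The function $\sum_{|\lambda|<k}E\bar g_\lambda$ has derivatives $\bar\kappa_1,\dots,\bar\kappa_k$ of orders $0,\dots,k-1$ at zero. By (4.8) its $k$-th derivative is $O(\bar L_{k+1})$ in the strip $|h|\le1$. Also, integrating $\bar D_l'$ from 0 gives $\|\bar D_l(z)\|_{k+1}\le C|z|\|\bar X\|_{k+1}$. Hence $\|\bar g_\lambda(z)\|_1\le C\bar L_{k+1}|z|^k$ when $|\lambda|=k$. Taylor's formula now gives (4.6). □

**Lemma 4.4.** Let $0\le l\le k+1$ and $N\ge l+2$.

(a) For $0\le u\le1$, let $M_l^u$ be the quantity $M_l$ formed from the matrix $A^u=(uf_{ij}(\mathrm it)+(1-u)\bar f_{ij}(\mathrm it))$. Then $|M_l^u|\le Ce^{-\Gamma(t)/4}$.

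(b) If $|h|\le1$, then $|\bar M_l(z)|\le Ce^{-\Gamma(t)/8}$.

(c) If (3.4) holds and $|h|\le1/(4\rho)$, then $|M(z)|\le Ce^{10h^2-\Gamma(t)/8}$.

**Proof.** Let $|a_{ij}|\le3$, and let $A'$ arise from $A$ by deleting $l$ rows and $l$ columns. Then $\Theta(A)$ is the mean of a r.v. with values in $[0,81]$. The number $\Theta(A')$ is its conditional mean on an event of probability at least $1-4l/N$. So $|\Theta(A')-\Theta(A)|\le C/N$. By (4.2) and $u\le e^{u-1}$,
$$|\operatorname{per}A'|/(N-l)!\le C\exp\{N(\Theta(A)-1)/4\}. \tag{4.9}$$

For matrices with entries bounded by 1 we have $|\Theta(A)-\Theta(\tilde A)|\le4E|a_{[1,1]}-\tilde a_{[1,1]}|$. Since $P\{|X|>1\}\le1/N$, this gives $|N(1-\Theta(A^u))-\Gamma(t)|\le8$. Part (a) follows, and so does $|\bar\Gamma-\Gamma|\le8$.

Next, $e^u\ge(1-u^2)/2$ implies
$$e^u\cos w\le e^u-\tfrac12(1-\cos w)+u^2.$$
Insert this in (4.4). By convexity, $Ee^{h(V+V')}\le Ee^{4hX}$ and $E(V+V')^2\le16EX^2$. For any array with $L_2\le1$ we obtain
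$$N\big(\Theta((f_{ij}(z)))-1\big)\le4|h|N|EX|+8h^2NEX^2e^{4|hX|}+16h^2-\Gamma(t)/2.$$
For the truncated array $N|E\bar X|\le1$, so the right side is at most $C-\Gamma(t)/2$ when $|h|\le1$. In case (c) it is at most $40h^2-\Gamma(t)/2$. Now apply (4.9). □

**Lemma 4.5.** There is $\ell_*=\ell_*(k)\in(0,1)$ such that, for $\ell\le\ell_*$, $|h|\le1$ and $|t|\le T_0$,
$$|\bar M(z)-\hat G_k(z)|\le C\ell|z|e^{-t^2/50}.$$

**Proof.** By Lemma 4.1 we may assume $N\ge k+3$. By (2.1), (4.5) and Lemma 4.1, the coefficients of $U_j$ and $P_j$ are $O(\varepsilon^j)$ for $j\le k-2$. Put
$$Q=z^2/2+\sum_{j=1}^{k-2}U_j,\qquad\Delta=\bar M-\hat G_k .$$

The coefficients of $Q$ differ from those of $\sum_{r\le k}\bar\kappa_rz^r/r!$ by $O(\ell)$. This follows from (4.5) and, when $k\le3$, from $\kappa_2-1=O(\varepsilon^2)=O(\ell)$. Since $\bar L_{k+1}\le\ell$, the estimates (4.6), (4.1) and Lemma 4.4(b) give
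$$|\bar M'-Q'\bar M|\le C\ell(1+|z|)^ke^{-t^2/32}.$$
The definition of $P_j$ implies $P_j'=\sum_{l=1}^jU_l'P_{j-l}$. Therefore
$$\hat G_k'-Q'\hat G_k=-e^{z^2/2}\sum_{l,j\le k-2,\ l+j\ge k-1}U_l'P_j,$$
and this sum has coefficients $O(\ell)$. Thus, in the whole rectangle,
$$|\Delta'-Q'\Delta|\le C\ell e^{-t^2/40},\qquad\Delta(0)=0. \tag{4.10}$$
On the real segment, Gronwall's inequality gives $|\Delta(h)|\le C\ell$.

We have $|Q'(z)-z|\le C|z|\sum_{j=1}^{k-2}(\varepsilon(1+|z|))^j$. If $c_0$ and $\ell_*$ are small enough, this is at most $|z|/2$ for $|t|\le c_0/\varepsilon$. By conjugation we may take $t\ge0$. In this range $\frac d{dt}\operatorname{Re}Q(h+\mathrm it)\le(1-t)/2$, and so
$$\operatorname{Re}\big(Q(h+\mathrm it)-Q(h+\mathrm iu)\big)\le\tfrac12-\tfrac18(t^2-u^2)\qquad(0\le u\le t).$$
Variation of constants in (4.10) yields, for $t\le\min(T_0,c_0/\varepsilon)$,
$$|\Delta(z)|\le C\ell\Big(e^{-t^2/8}+\int_0^te^{-(t^2-u^2)/8-u^2/40}du\Big)\le C\ell e^{-t^2/50}.$$
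For $c_0/\varepsilon\le t\le T_0$,
$$|\Delta|\le|\bar M|+|\hat G_k|\le Ce^{-t^2/32}\le Ct^{1-k}e^{-t^2/50}\le C\ell e^{-t^2/50}.$$
The rectangle contains the unit disc, where Schwarz's lemma supplies the factor $|z|$. □

**Lemma 4.6.** If $\ell_*$ is small enough and $\ell\le\ell_*$, then for all $x$ and $T>0$
$$|\bar F(x)-G_k(x)|\le Ce^{-|x|}\big(\ell+T^{-1}+\chi(T)\big).$$

**Proof.** We may assume $T\ge T_0$. By Lemmas 4.1 and 4.2, $T_0\ge c/\varepsilon\ge2C_0$.

Fix $h=\pm1$ and put $u(x)=e^{hx}(\bar F(x)-G_k(x))$. Since $\bar W$ is bounded, $u$ is integrable, vanishes at $\pm\infty$, and $S=\sup|u|<\infty$. Write $u=F_1-F_2$, where
$$F_1(x)=\int_{(-\infty,x)}e^{hw}\,d\bar F(w),\qquad F_2(x)=\int_{-\infty}^x\big(e^{hw}G_k'(w)-hu(w)\big)dw.$$
The function $F_2$ has Lipschitz constant at most $C+S$. Integration by parts shows that the Fourier–Stieltjes transform of $u$ is $\mathrm it\Delta(z)/z$. By (4.3),
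$$S\le C_0\int_{-T}^T|\Delta(z)/z|\,dt+C_0(C+S)/T.$$
The term $C_0S/T\le S/2$ is absorbed on the left.

By Lemma 4.5 the integral over $|t|\le T_0$ is $O(\ell)$. On the remaining range, $\bar M$ contributes $O(\chi(T))$ by Lemma 4.4(b), and $\hat G_k$ contributes $O(e^{-T_0^2/4})=O(\ell)$. Now choose $h$ with the sign of $x$. □

Let $W_{ij}$ be the combinatorial sum of the array without row $i$ and column $j$. Given $\pi(i)=j$, the r.v. $W-X_{ij}$ is independent of $X_{ij}$ and distributed as $W_{ij}$.

**Lemma 4.7.** If $S$ is any of $W$, $W_{ij}$, $\bar W_{ij}$, then $ES^2\le C$ and
$$P\{|S|\ge y/4\}\le C\big(y^{-k-3}+\ell_k(y)\big)\qquad(y\ge1).$$

**Proof.** For the array defining $S$, the quantities $L_2$ and $\ell_k(y)$ are at most twice the original ones. Hence truncation at a level $y\ge1$ changes the mean by at most 2. Also $EW_{ij}=c_{ij}/(N-1)$ and $c_{ij}^2\le N$. So $|ES|\le4$, and $ES^2\le C$ by (4.5).

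Let $S'$ be the sum after truncating the entries at $y$, and let $L'_r$ be the corresponding ratios. Then $P\{S\ne S'\}\le2\ell_k(y)$ and $|ES'|\le6$. Let $m$ be the even number among $k+3,k+4$, so that $L'_m\le2y^m\ell_k(y)$.

By (4.5) and Hölder's inequality between $L_2'$ and $L_m'$, the $r$-th cumulant of $S'$ is $O((1+L'_m)^{r/m})$ for $1\le r\le m$. Expressing moments through cumulants gives $E(S')^m\le C(1+L'_m)$. Markov's inequality completes the proof. □

**Lemma 4.8.** Let $1\le b\le x$, $y=1+x$ and $R_0=\ell_k(y)(b^{-2}+\min(1,\ell))$. Then
$$\tau(x+b)-CR_0\le\bar F(x)-F(x)\le\tau(x-b)+CR_0. \tag{4.11}$$
Moreover, $|\bar F(x)-F(x)|\le C\ell_k(1+|x|)$ for every real $x$.

**Proof.** Let $\mathcal A=\{\max_i|X_{i\pi(i)}|>1\}$. Then
$$\bar F(x)-F(x)=P\{W\ge x,\mathcal A\}-P\{\bar W\ge x,\mathcal A\}.$$
Put $\alpha=NP\{|X|>1\}\le\min(1,\ell)$. Lemma 4.1 gives $\alpha(y^{-k-3}+\ell_k(y))\le R_0$. Hence, by Lemma 4.7,
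$$P\{\bar W\ge x,\mathcal A\}\le\frac1N\sum_{i,j}P\{|X_{ij}|>1\}P\{\bar W_{ij}\ge x\}\le CR_0.$$

On $\{W\ge x,\ \pi(i)=j,\ |X_{ij}|>1\}$ at least one of the following occurs:

- $X_{ij}\ge x-b$;
- $X_{ij}>x/2$ and $W-X_{ij}>b$;
- $W-X_{ij}\ge x/2$.

Sum over $i,j$ and use $x/2\ge y/4$ together with Lemmas 4.1 and 4.7. This gives
$$P\{W\ge x,\mathcal A\}\le\tau(x-b)+Cb^{-2}\ell_k(y)+CR_0.$$

For the lower bound, consider the events $\{X_{i\pi(i)}\ge x+b,\ W-X_{i\pi(i)}\ge-b\}$, which lie in $\{W\ge x\}\cap\mathcal A$. Put $\tau=\tau(x+b)$. Their probabilities sum to at least $\tau(1-Cb^{-2})$. The probabilities of their pairwise intersections sum to at most $(N\tau)^2/(2N(N-1))\le\tau^2$. Since $\tau\le\min(\ell_k(y),b^{-2})$, Bonferroni's inequality proves (4.11).

For $x\ge2$ the last assertion follows by taking $b=x/2$. For $x\le-2$ change signs and take one-sided limits. For $|x|\le2$ use $P(\mathcal A)\le\ell\le C\ell_k(1+|x|)$. □

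In the next lemma the absence of zeros could also be deduced from Barvinok (2016). The recursion gives it together with the bound we need.

**Lemma 4.9.** Under (3.4) there is an absolute constant $c_1>0$ such that, for $|z|\le2c_1/\rho$, the function $K=\log M$ is analytic and
$$|K''(z)-\kappa_2|\le\min(\tfrac12,C\rho|z|),\qquad|K^{(r)}(z)|\le C_r\rho^{r-2}\quad(r\ge2).$$

**Proof.** Let $|z|\le1/(2\rho)$ and $w_{ij}=E|X_{ij}|e^{|X_{ij}|/(2\rho)}$. By (3.4), $w_{ij}\le3\rho$ and $Ew_{[1,1]}^2\le3/N$. Also $|f_{ij}|\le3$, $|f'_{ij}|\le w_{ij}$ and $|f_{ij}-1|\le|z|w_{ij}$. Hence
$$\|D_l\|_\infty\le C\rho|z|,\qquad\|D_1\|_2\le C|z|N^{-1/2}.$$
Use $L^2$ norms for the first two factors of $g_\lambda$ and $L^\infty$ norms for the others. This gives
$$\|g_\lambda\|_1\le C|z|(C\rho|z|)^{m-1}\qquad(|\lambda|=m\ge1).$$
Moreover $|Eg_\emptyset|=N|EX(e^{zX}-1)|\le3|z|$.

There are at most $4^m$ paths of length $m$, and for fixed $z$ the $M_l$ take finitely many values. So for $|z|\le c/\rho$ we may let $m\to\infty$ in (2.4). We get $M'=MH$, where $H=\sum_\lambda Eg_\lambda$ is analytic and $|H(z)|\le C|z|$. Thus $M=\exp\int_0^zH$ and $K'=H$. Cauchy's estimates on a smaller disc bound $K^{(r)}$. Integrating $K'''$ and decreasing $c_1$ gives the first inequality. □

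**Proof of Theorem 3.1.** Put $y=1+|x|$. By Lemma 4.1,
$$\ell e^{-|x|}\le Cy^{-2}\ell_k(y). \tag{4.12}$$
For $\ell\le\ell_*$, inequality (3.1) follows from (4.12) and Lemmas 4.6 and 4.8.

Let $\ell>\ell_*$. For $1\le j\le k-2$ we have $L_{j+2}\le L_k^{j/(k-2)}$, so the coefficients of $P_j$ are $O(1+\ell)=O(\ell)$. Hence $|G_k(x)-I\{x>0\}|\le C\ell e^{-|x|}$. Lemma 4.7 gives $|F(x)-I\{x>0\}|\le C(y^{-k-3}+\ell_k(y))$. By Lemma 4.1 we conclude that
$$|F(x)-G_k(x)|\le C\ell_k(y)\qquad(\ell>\ell_*). \tag{4.13}$$

It remains to prove the last sentence of the theorem when $\ell\le\ell_*$. Differentiating $\operatorname{per}A^u$ in $u$ gives
$$Ee^{\mathrm itW}-\bar M(\mathrm it)=\int_0^1NE\big((f-\bar f)_{[1,1]}(\mathrm it)\,M_1^u\big)du.$$
By Lemma 4.4(a) this is $O(\ell|t|e^{-\Gamma(t)/4})$. With Lemma 4.5 and (4.1),
$$|Ee^{\mathrm itW}-\hat G_k(\mathrm it)|\le C\ell|t|e^{-t^2/50}\qquad(|t|\le T_0).$$
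Let $\chi^\circ(T)$ denote the integral with $|Ee^{\mathrm itW}|$ in place of $e^{-\Gamma(t)/8}$. As before we may assume $T\ge T_0$, and (4.3) gives $\sup|F-G_k|\le C(\ell+T^{-1}+\chi^\circ(T))$.

To replace $\ell$ by $\ell_k(y)$, we separate the low frequencies. The function $\sqrt\Gamma$ is subadditive, by (4.4) and Minkowski's inequality, and $\Gamma(t)\le8t^2$. Hence $\sqrt{\Gamma(t)}\ge T_0/2-\sqrt8\,(t-T_0)$ for $t\ge T_0$, since $T_0>1$. So $\Gamma(t)\ge t^2/5$ on $[T_0,1.01T_0]$. Because $T_0\ge c/\varepsilon$, Lemma 4.4(b) extends the bound $|\Delta(z)/z|\le C\ell e^{-t^2/50}$ to $|t|\le1.01T_0$, $|h|\le1$.

Fix an even real Schwartz function $\zeta$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$ and vanishes outside $[-1.005,1.005]$. Put $\zeta_0(x)=T_0\zeta(T_0x)$ and $u_0=(F-G_k)*\zeta_0$.

By Cauchy's estimates, the first $k+1$ derivatives of the Fourier transform of $(\bar F-G_k)*\zeta_0$, and the transform itself, have $L^1$ norm $O(\ell)$. So this convolution is $O(\ell y^{-k-1})$. Also $\ell_k(1+|x-w|)\le(1+|w|)^{k+1}\ell_k(y)$, so Lemma 4.8 gives $|(F-\bar F)*\zeta_0(x)|\le C\ell_k(y)$. Therefore $|u_0(x)|\le C\ell_k(y)$.

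The Fourier transform of $u_0'$ has $L^1$ norm $O(1)$ by Lemma 4.4(a), so $|u_0'|\le C$. Apply (4.3) to $F$ and $G_k+u_0$. The transform of their difference vanishes for $|t|\le T_0$ and is at most $|Ee^{\mathrm itW}|+|\hat G_k(\mathrm it)|$ in modulus elsewhere.

The contribution of $\hat G_k$ is removed in the same way. Put $u_1=G_k-G_k*\zeta_0$. Its Fourier transform is supported in $|t|\ge T_0\ge c/\varepsilon$ and has Gaussian decay together with its derivatives. Hence $|u_1(x)|\le C\ell y^{-k-1}$ and $|u_1'|\le C$. Now $G_k+u_0-u_1=F*\zeta_0$ has Lipschitz constant $O(1)$, and (4.3) gives
$$\sup|F-F*\zeta_0|\le C\big(T^{-1}+\chi^\circ(T)\big).$$
Since $F-G_k=(F-F*\zeta_0)+u_0-u_1$, the assertion follows. □

**Proof of Theorem 3.2.** For $\ell\le\ell_*$ combine (4.11), Lemma 4.6 and (4.12), noting that $y^{-2}\le b^{-2}$. For $\ell>\ell_*$ use (4.13) and $\tau(x+b)\le\ell_k(1+x)$. □

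**Proof of Theorem 3.3.** By Lemma 4.9, $1/2\le\operatorname{Re}K''\le5/2$ for $|z|\le2c_1/\rho$. So for small $c$ the solution $h$ exists, with $2x/5\le h\le2x\le\min(c_1,1/4)/\rho$ and $1/2\le v^2\le5/2$.

Let $F_h$ be the distribution function of $(W-x)/v$ under the measure $e^{hW}dP/M(h)$, and let $\varphi_h$ be its ch.f. As in Cramér's method,
$$1-F(x)=e^{K(h)-hx}\int_{[0,\infty)}e^{-hvu}dF_h(u),\qquad\varphi_h(vt)=e^{-\mathrm itx}\frac{M(h+\mathrm it)}{M(h)}. \tag{4.14}$$

For $|t|\le c_1/\rho$ and $0\le\omega\le1$ put
$$S(\omega)=-t^2\int_0^1(1-u)K''(h+\mathrm iu\omega t)\,du.$$
Then $\varphi_h(vt)=e^{S(1)}$, $\operatorname{Re}S\le-t^2/4$ and $|S^{(j)}|\le C\rho^j|t|^{j+2}$ for $j\le k$. The Taylor polynomial of $e^{S(\omega)}$ at 0 of degree $k-1$, evaluated at $\omega=1$, equals $\hat G_{k+1,h}(\mathrm ivt)$. Therefore
$$|\varphi_h(vt)-\hat G_{k+1,h}(\mathrm ivt)|\le C\rho^k\big(|t|^{k+2}+|t|^{3k}\big)e^{-t^2/4}.$$

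Now let $|t|>c_1/\rho$. Jensen's inequality gives $M(h)\ge1$, so by Lemma 4.4(c)
$$|\varphi_h(vt)|\le Ce^{40x^2-\Gamma(t)/8}.$$
If also $|t|\le T_0$ and $c$ is small, this is at most $Ce^{-t^2/64}$ by (4.1). That range contributes $O(\rho^k)$ to the integral in (4.3), as does $\hat G_{k+1,h}$ on $|t|>c_1/\rho$. Applying (4.3) with cut-off $vT$ gives
$$\delta:=\sup|F_h-G_{k+1,h}|\le C\big(\rho^k+T^{-1}+e^{40x^2}\chi(T)\big).$$

By integration by parts, the integral in (4.14) differs from $B_{k+1}(x)$ by at most $2\delta$. Further,
$$B_2(x)=e^{h^2v^2/2}(1-\Phi(hv))\asymp(1+x)^{-1}.$$
For $2\le j\le k$ we have $|G'_{j+1,h}(u)-G'_{j,h}(u)|\le C\rho^{j-1}e^{-|u|}$, and so $|B_{j+1}-B_j|\le C\rho^{j-1}/(1+x)$. Hence $B_k\asymp(1+x)^{-1}$ for small $c$, and the relative error is $O(\rho^{k-1}+(1+x)\delta)$. It remains to note that $(1+x)\rho^k\le c\rho^{k-1}$. □

**Proof of Corollary 3.1.** Take $k=2$ and $T=T_0$ in (3.1), and use Lemma 4.2 and (4.12). □

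**Proof of Corollary 3.2.** Inequality (3.2) is (3.1) for the array of Sec 2. Subtracting $Z_j^0/\sigma\sqrt n$ from column $j$ gives an array with $L_3^\circ=\mu_3$ whose last $N-n$ rows vanish. Lemma 4.2 then gives the bound on $T_0$.

Compute $\Gamma$ from this shifted array, and denote the two brackets in (3.3) by $\delta_1$ and $\delta_2$. If $I_1,I_2\le n$, the conditional contribution to $1-\Theta$ is $1-E|\phi_{J_1}\phi_{J_2}|^2\ge\delta_1$. If exactly one of $I_1,I_2$ is at most $n$, it is
$$1-\tfrac14E|\phi_{J_1}+\phi_{J_2}|^2\ge\tfrac12(\delta_1+\delta_2),$$
because $E\phi_{J_1}\overline{\phi_{J_2}}\le|N^{-1}\sum\phi_m|^2$. Thus
$$\Gamma\ge\frac{n(n-1)\delta_1+n(N-n)(\delta_1+\delta_2)}{N-1}\ge n\delta_1+nq\delta_2.$$

For the last statement let $b_{ij}=EX_{ij}^2$, with row sums $b_{i\cdot}$ and column sums $b_{\cdot j}$. We claim that
$$\kappa_2-1=N^{-2}\sum c_{ij}^2+O(N^{-2}),\qquad\kappa_3=NEX^3+O(L_3/N),$$
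$$\kappa_4=NEX^4+\frac3N-\frac3{N^2}\Big(\sum b_{i\cdot}^2+\sum b_{\cdot j}^2\Big)+O(L_4/N). \tag{4.15}$$
The first relation follows from (2.1). For the others we may assume $N\ge4$.

Expand $EW^r$, $r=3,4$, into sums of products of moments over $d$ cells in distinct rows and columns. Each such sum has weight $(N-d)!/N!$. Inclusion–exclusion turns it into a bounded combination of unrestricted sums in which some indices are identified. An unrestricted sum vanishes unless each factor $c_{ij}$ shares both its row and its column with other factors. If it has $e$ free indices, Hölder's inequality bounds it by $N^{e-1}L_r$.

It follows that all terms with $d\ge2$ are $O(L_r/N)$, except those of types $bb$ and $bcc$ in $EW^4$. Up to $O(L_4/N)$, these two equal
$$\frac{3\big(N^2-\sum b_{i\cdot}^2-\sum b_{\cdot j}^2\big)}{N(N-1)}\qquad\text{and}\qquad\frac{6\sum c_{ij}^2}{(N-1)(N-2)}.$$
Subtracting $3\kappa_2^2$ and using $1/N\le L_4$ gives (4.15).

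In the notation of MM, $\alpha_{02}=N^{-1}\sum(EY_m-\gamma)^2$, $\tilde Z_m=Z_m^{\xi_m}/\sigma\sqrt n$ and $\tilde\xi_m=(\xi_m-p)/\sqrt{nq}$, where the $\xi_m$ are independent Bernoulli($p$) r.v.s. For our array
$$N^{-2}\sum c_{ij}^2=\frac{pq\alpha_{02}}{n\sigma^2},\qquad NEX^r=\sum E\tilde Z_m^r,\qquad b_{\cdot j}=NE\tilde Z_j^2,$$
$$N^{-2}\sum b_{i\cdot}^2-N^{-1}=\frac{pq(b_{1\cdot}-b_{N\cdot})^2}N=\Big(\sum E\tilde Z_m^2\tilde\xi_m\Big)^2,$$
the last expression being read as 0 when $q=0$. So the main terms in (4.15) are the coefficients in formula (2.11) of MM.

Hence $G_2=\mathbb W_1$, and for $k=3,4$
$$|G_k(x)-\mathbb W_{k-1}(x)|\le Ce^{-|x|}(L_3+L_k)/N\le C\ell e^{-|x|}$$
by Lemma 4.1. Now use (4.12). □

**Proof of Corollary 3.3.** Condition (3.4) gives $L_3\le3\rho$ and $1/N=EX^2\le6\rho^2$. So $T_0\ge1/(24\rho)$ and $\kappa_2=1+O(\rho^2)$. Put $m(u)=e^{u^2/2}(1-\Phi(u))$. Theorem 3.3 with $k=2$ and $T=T_0$ gives
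$$1-F(x)=e^{K(h)-hx}m(hv)\big(1+O((1+x)\rho)\big).$$
By Lemma 4.9, $hv=x(1+O((1+x)\rho))$. The function $m(u)=\int_0^\infty e^{-uw}d\Phi(w)$ decreases, while $um(u)$ increases. Hence $m(hv)=m(x)(1+O((1+x)\rho))$.

On $|z|\le2c_1/\rho$ we have $|K'(z)-\kappa_2z|\le|z|/2$. By Rouché's theorem, $h(x)$ extends analytically to complex $|x|<c_1/\rho$, with $|h(x)|\le2|x|$. The derivative of $K(h)-hx$ in $x$ is
$$-h(x)=-\frac x{\kappa_2}+\frac{\kappa_3x^2}{2\kappa_2^3}+\cdots.$$
Integration and Cauchy's estimates give
$$K(h)-hx=-\frac{x^2}{2\kappa_2}+x^3\sum_{j\ge0}\psi_jx^j,\qquad|\psi_j|\le(C\rho)^{j+1}.$$
Finally $x^2(1-1/\kappa_2)=O(x^2\rho^2)=O(x\rho)$, which completes the proof. □

## References

von Bahr, B. (1972). On sampling from a finite set of independent random variables. Z. Wahrsch. Verw. Geb. 24, 279–286.

Barbour, A. D. (1986). Asymptotic expansions based on smooth functions in the central limit theorem. Probab. Theory Relat. Fields 72, 289–303.

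Barvinok, A. (2016). Computing the permanent of (some) complex matrices. Found. Comput. Math. 16, 329–342.

Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. Litovsk. Mat. Sb. 6, 323–346.

Bloznelis, M. (2000). One and two-term Edgeworth expansion for finite population sample mean. Exact results, I, II. Lith. Math. J. 40, 213–227, 329–340.

Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. Z. Wahrsch. Verw. Geb. 66, 379–386.

Chen, L. H. Y. and Fang, X. (2015). On the error bound in a combinatorial central limit theorem. Bernoulli 21, 335–359.

Frolov, A. N. (2014). Esseen type bounds of the remainder in a combinatorial CLT. J. Statist. Plann. Inference 149, 90–97.

Frolov, A. N. (2022). On large deviations for combinatorial sums. J. Statist. Plann. Inference 217, 24–32.

Höglund, T. (1978). Sampling from a finite population. A remainder term estimate. Scand. J. Statist. 5, 69–71.

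Hu, Z., Robinson, J. and Wang, Q. (2007a). Edgeworth expansions for a sample sum from a finite set of independent random variables. Electron. J. Probab. 12, 1402–1417.

Hu, Z., Robinson, J. and Wang, Q. (2007b). Cramér-type large deviations for samples from a finite population. Ann. Statist. 35, 673–696.

Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cramér-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.

Liu, S.-H. and Zhang, Z.-S. (2023). Cramér-type moderate deviations under local dependence. Ann. Appl. Probab. 33, 4747–4797.

Mirakhmedov, Sh. A. (1983). An asymptotic expansion for a sample sum from a finite population. Theory Probab. Appl. 28, 492–502.

Mirakhmedov, Sh. A. and Nabiev, I. (1976). On estimations of the remainder terms in the limit theorems for the sample sums from finite populations of the random variables. Limit Theorems and Mathematical Statistics 1, 102–111 (Russian).

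Mohamed, I. B. and Mirakhmedov, S. M. (2013). Approximation by normal distribution for a sample sum in sampling without replacement from a finite population. arXiv:1312.3256.

Nagaev, A. V. (1969). Limit theorems that take into account large deviations when Cramér's condition is violated. Izv. Akad. Nauk UzSSR Ser. Fiz.-Mat. Nauk 13(6), 17–22 (Russian).

Nagaev, S. V. (1965). Some limit theorems for large deviations. Theory Probab. Appl. 10, 214–235.

Petrov, V. V. (1975). Sums of Independent Random Variables. Springer, Berlin.

Robinson, J. (1977). Large deviation probabilities for samples from a finite population. Ann. Probab. 5, 913–925.

Robinson, J. (1978). An asymptotic expansion for samples from a finite population. Ann. Statist. 6, 1005–1011.

Robinson, J. (1982). Saddlepoint approximations for permutation tests and confidence intervals. J. Roy. Statist. Soc. B 44, 91–101.

Roos, B. (2019). New inequalities for permanents and hafnians and some generalizations. arXiv:1906.06176.

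Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. Theory Probab. Appl. 67, 118–139.

Schneller, W. (1989). Edgeworth expansions for linear rank statistics. Ann. Statist. 17, 1103–1123. Corrected version: arXiv:2607.05284.

Simcharoen, W. and Neammanee, K. (2016). A non-uniform bound on combinatorial central limit theorem. Comm. Statist. Theory Methods 45, 5517–5532.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. 25, 790–809.
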